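# Gray-Box Feedback Optimization with Flagged Model Errors: Tight Dimension-Free Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Muehlebach, Bolognani, and Dörfler bound the dynamic regret of a gray-box controller by $\mathcal O(p^{2/3}T^{3/4}(1+C_T))$, both at its candidate solutions and at its applied inputs. We determine how far such guarantees can be improved once the dependence on the number $p$ of inputs is removed. The reduced objectives are smooth and convex. The sensitivity model is exact outside a changing subspace of dimension $s$, which is selected before each input and disclosed after it.

We design a controller whose regret does not depend on $p$. We prove lower bounds that match it up to constants when $p\ge31\sqrt T$ and $T\ge s^2(1+C)\log^5T$, where $C$ is a known bound on the path length $C_T$. The optimal regret of the candidates is $\Theta(s^{1/2}(1+C)^{1/4}T^{3/4})$, already for affine systems with exogenous disturbances. If disturbances may react to past inputs, the optimal regret of the applied inputs is $\Theta(s^{2/5}(1+C)^{1/5}T^{4/5})$. In that case the optimal pairs $(R,A)$ of candidate and input regret lie on the curve $R^4A\asymp s^2(1+C)T^4$.

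## 1. Introduction

Feedback optimization steers a system toward an optimal operating point by combining output measurements with an input-output sensitivity (Hauswirth et al., 2024). With exact sensitivities, the regret need not depend on the number of inputs. Without them, the controller must probe the system, and the cost of probing grows with the dimension.

A large system may lie between these extremes. Its model can be reliable in almost all input directions, while faults or switching events invalidate a few directions at a time. A monitor may identify these directions, but only after the input has been applied. We study how much such a model is worth.

### 1.1. Related Work

**Gray-box feedback optimization.** He et al. (2024) mix a model-based gradient and a one-point gradient estimate with a scalar weight. Their controller maintains feasible candidates and applies perturbed versions of them. For bounded model errors, their Theorem 4.2 bounds the regret of the candidates by $\mathcal O(p^{2/3}T^{3/4}(1+C_T))$. Their Corollary 4.4 transfers this order to the applied inputs.

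**Bandit convex optimization** uses function values only (Flaxman et al., 2005). For static regret, Bakhtiari et al. (2026) obtain $\tilde{\mathcal O}(p^{3/2}\sqrt T)$. Rajaraman & Han (2026) prove lower bounds of order $\sqrt p\,T^{3/4}$ for $p^2\lesssim T\lesssim p^{10/3}$ and $p^{4/3}\sqrt T$ thereafter. Zhao et al. (2021) and Liu et al. (2025) treat dynamic regret. For $p\gtrsim\sqrt T$, even linear losses force linear regret (Dani et al., 2008), so these methods give no guarantee in our regime.

**Partially known gradients.** Directional modifier adaptation measures derivatives along a few privileged directions and trusts the model elsewhere (Costello et al., 2016). The closest regret result known to us is due to Lesage-Landry & Taylor (2018). They obtain $\mathcal O(T^{3/4})$ regret for setpoint tracking with a fixed, known split into fully observed and bandit coordinates. Chayti et al. (2026) exploit a known gradient component to find stationary points, with dimension-dependent complexity. In our problem the missing directions change arbitrarily and are unknown when the probe is selected.

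**Borrowed tools.** We use the smoothing identity of Flaxman et al. (2005) and the gradient descent analysis of Zinkevich (2003). Growing a subspace to control residuals is an idea from online PCA (Boutsidis et al., 2015). Avner et al. (2012) separate the evaluated action from the queried one in multi-armed bandits.

Our lower bounds use Assouad's method, with a quadratic price on informative queries as in Shamir (2013). Hiding a spike on a ball is familiar from oracle lower bounds (Brieden et al., 1998), and Rajaraman & Han (2026) obstruct exploration by hidden curvature. Here the obstruction must stay hidden even though its exact gradient is observed.

### 1.2. Motivations and Contributions

The bound of He et al. (2024) has the same dimension factor whether or not the model is used. Can a mostly correct model remove this factor? Can the exponent $3/4$ then be lowered? Do candidates and inputs still have regret of the same order?

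We answer these questions for smooth convex objectives and bounded errors confined to $s$ flagged directions.

- We design a controller that replaces $p^{2/3}$ by $\sqrt s$ in the candidate regret. It probes a subspace assembled from randomly retained flags, and it uses the model to cancel the bias of large probes.
- We show that the exponent $3/4$ cannot be lowered uniformly in $p$. This holds for an affine system with a constant optimal point, exogenous disturbances, and one incorrect column of the sensitivity at each time.
- For large $p$ and disturbances that react to past inputs, we determine the tradeoff between the two regrets up to constants. The optimal exponent for the inputs is $4/5$. For fixed $s$ and $C$, every dimension-free controller with candidate regret $\mathcal O(T^{3/4})$ has worst-case input regret $\Omega(T)$.

Section 2 states the problem, Section 3 presents the controller, and Section 4 bounds its regret. Section 5 gives the matching lower bounds, and Section 6 concludes. Proofs are in the appendix.

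## 2. Problem Formulation

Consider a steady-state map $y=h(u,d)$ with input $u\in\mathbb R^p$ and disturbance $d$. Given an objective $\Phi_k(u,y)$ at time $k$, write
$$f_k(u)=\Phi_k(u,h(u,d_k)),\qquad H_k(u)=\nabla_uh(u,d_k).$$
Let $\mathcal U$ be the constraint set, $\mathbb B$ the Euclidean unit ball, and $\mathcal U_\tau=\mathcal U+\tau\mathbb B$ with $\tau>0$.

Before the start, the environment fixes points $u_1^*,\dots,u_T^*\in\mathcal U$, possibly at random. Their path length satisfies $C_T=\sum_{k=2}^T\|u_k^*-u_{k-1}^*\|\le C$. At time $k$:

1. The environment selects $\Phi_k$, $d_k$, a model $\hat H_k(\cdot)$, and a subspace $V_k$, such that $u_k^*$ minimizes $f_k$ over $\mathcal U$.
2. Without seeing these, the controller selects a candidate $w_k\in\mathcal U$ and an input $u_k\in\mathcal U_\tau$.
3. The controller observes $y_k=h(u_k,d_k)$, $\Phi_k$, the matrix $\hat H_k(u_k)$, and the *flag* $V_k$.

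An environment is *exogenous* if its selections are independent of the controller, and *reactive* if they may depend on earlier steps. The candidate regret and the input regret are
$$\mathrm{Reg}^w_T=\mathbb E\sum_{k=1}^T\big(f_k(w_k)-f_k(u_k^*)\big),\qquad \mathrm{Reg}^u_T=\mathbb E\sum_{k=1}^T\big(f_k(u_k)-f_k(u_k^*)\big).$$

**Assumption 2.1.** The set $\mathcal U$ is compact and convex, with diameter at most $D$. The map $h$ is differentiable in $u$. Each $\Phi_k$ is differentiable and $M_\Phi$-Lipschitz in $y$. Each $f_k$ is convex, $L$-smooth, and $M$-Lipschitz on $\mathbb R^p$, and $|f_k|\le G$ on $\mathcal U_\tau$.

**Assumption 2.2.** There is an integer $s\ge1$ with $\dim V_k\le s$. For all $u\in\mathcal U_\tau$, the matrix $\hat H_k(u)-H_k(u)$ has norm at most $\bar\epsilon$ and vanishes on $V_k^\perp$.

Assumption 2.1 collects the conditions of He et al. (2024). Assumption 2.2 is the added structure. For $V_k=\mathbb R^p$ it reduces to their bounded-error condition (6).

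By the chain rule, the model-based gradient satisfies
$$g_k(u)\triangleq\nabla_u\Phi_k+\hat H_k(u)^\top\nabla_y\Phi_k=\nabla f_k(u)+e_k(u), \tag{1}$$
where $e_k(u)\in V_k$ and $\|e_k(u)\|\le\varepsilon\triangleq M_\Phi\bar\epsilon$. The controller can compute $f_k(u_k)$ and $g_k(u_k)$. We put $K=M+\varepsilon+G+2L$. Constants hidden in $\mathcal O(\cdot)$ depend only on $K$ and $D$.

## 3. Design of the Subspace Gray-Box Controller

The design parameters are a probing amplitude $0<\delta\le\min\{1,\tau\}$ and an integer $B\ge1$. Set
$$m=\Big\lceil\frac{s^2B}{\delta^2}\Big\rceil,\quad N=2sB,\quad \rho_1=\frac{\delta}{\sqrt N},\quad\rho_0=\frac{\rho_1}{N},\quad\eta=\frac{D}{6Km\sqrt B}.$$

Time is divided into epochs, each consisting of $B$ blocks $\mathcal B_1,\dots,\mathcal B_B$ of $m$ steps. During block $j$ the controller holds a point $x_j\in\mathcal U$ and a probing subspace $S_j$, with orthogonal projector $P_j$. Every epoch starts from the same fixed point $x_1$ and the same one-dimensional subspace $S_1$.

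**Probing.** At time $k\in\mathcal B_j$, draw $\zeta_k$ uniformly from the sphere of radius $\sqrt{\dim S_j}$ in $S_j$. Independently, select one of three modes with equal probabilities. Set $\rho=0$ in mode 1 and $\rho=\rho_1$ in mode 2. In mode 3, draw $\rho$ uniformly from $[\rho_0,\rho_1]$. Use
$$w_k=x_j,\qquad u_k=x_j+\rho\zeta_k. \tag{2}$$

**Estimation.** Once $V_k$ is disclosed, let $\Pi_k$ be the orthogonal projector onto $P_jV_k$, and set
$$\hat\phi_k=\begin{cases}3(I-\Pi_k)\,g_k(u_k)&\text{in mode 1},\\[3pt] \dfrac{3}{\rho_1}f_k(u_k)\,\Pi_k\zeta_k&\text{in mode 2},\\[8pt] -\dfrac{3(\rho_1-\rho_0)}{\rho}\big\langle g_k(u_k),(I-\Pi_k)\zeta_k\big\rangle\,\Pi_k\zeta_k&\text{in mode 3}.\end{cases} \tag{3}$$

**Update.** After block $j$ has ended, draw $\kappa_j$ uniformly from $\mathcal B_j$ and set
$$x_{j+1}=\mathrm{Proj}_{\mathcal U}\Big(x_j-\eta\sum_{k\in\mathcal B_j}\hat\phi_k\Big),\qquad S_{j+1}=S_j+V_{\kappa_j}+\mathrm{span}\{x_{j+1}-x_1\}. \tag{4}$$

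For $j\le B$ we have $x_j-x_1\in S_j$ and $\dim S_j\le1+(s+1)(j-1)\le N$. Hence $\|u_k-w_k\|\le\delta$.

Modes 1 and 2 replace the scalar combination coefficient of He et al. (2024) by a projector. Mode 2 alone estimates a gradient averaged over a ball of radius up to $\delta$, which is too biased when $\delta$ is of constant size. Mode 3 cancels most of this bias, using only directions in which the model is exact.

## 4. Performance Certificates

Let $\mathbb E_k$ denote expectation conditional on the past and on the environment's selection at time $k$. The first lemma shows that the estimate removes the model error inside the probing subspace.

**Lemma 4.1.** *Under Assumptions 2.1 and 2.2, for $k\in\mathcal B_j$,*
$$\mathbb E_k\hat\phi_k=\nabla f_k(x_j)+(I-P_j)e_k(x_j)+c_k,\qquad \|c_k\|\le\frac{2L\delta}{\sqrt B},$$
*and $\mathbb E_k\|\hat\phi_k\|^2\le18K^2s^2B/\delta^2$.*

*Proof.* See Appendix A.1. □

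The remaining error need not be small in norm. The second lemma shows that it is nearly orthogonal to any fixed vector on average. Write $P_V$ for the orthogonal projector onto $V$.

**Lemma 4.2.** *For every deterministic $z\in\mathbb R^p$ and every epoch,*
$$\mathbb E\sum_{j=1}^B\sum_{k\in\mathcal B_j}\|P_{V_k}(I-P_j)z\|\le m\sqrt B\,\|z\|.$$

*Proof.* See Appendix A.2. □

**Theorem 4.3.** *Let Assumptions 2.1 and 2.2 hold. In every dimension and every reactive environment, the controller (2)–(4) satisfies*
$$\mathrm{Reg}^w_T\le8K\Big(\frac{DT}{\sqrt B}+\frac{2s^2B^{3/2}}{\delta^2}(D+C)\Big),\qquad \mathrm{Reg}^u_T\le\mathrm{Reg}^w_T+\frac{L\delta^2T}{2}. \tag{5}$$
*In particular, $B=\lceil(\delta/s)\sqrt{T/(1+C)}\rceil$ gives*
$$\mathrm{Reg}^w_T=\mathcal O\big(\sqrt{s/\delta}\,(1+C)^{1/4}T^{3/4}\big). \tag{6}$$

*Proof.* See Appendix A.3. □

*Remark 4.4.* If $C$ is unknown, take $\delta=\min\{1,\tau\}$ and $B=\lceil\delta\sqrt T/s\rceil$. The same calculation gives $\mathrm{Reg}^w_T=\mathcal O(\sqrt{s/\delta}\,T^{3/4}(1+C))$. For fixed $\tau$, this is bound (11) of He et al. (2024) with $\sqrt s$ in place of $p^{2/3}$.

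## 5. Worst-Case Systems

We now construct two systems on which no controller can improve the order of Theorem 4.3.

Fix positive integers $Q$ and $J\le T$, and let $p=sQ$. Partition the coordinates into $Q$ groups of size $s$, and set $\mathcal U=[-p^{-1/2},p^{-1/2}]^p$ and $\tau=1$. Divide time into $J$ phases of $\lfloor T/J\rfloor$ steps. Leftover steps have objective zero and an unchanged $u_k^*$, and we ignore them.

Each phase has an independent uniform sign vector $\sigma\in\{\pm1\}^p$, and $u_k^*=\sigma/\sqrt p$ throughout the phase. At time $k$, independently draw a uniform group $I_k$ and a uniform $b_k\in[-1,1]$. Given a center $\mu_k\in\mathcal U$ and a penalty $W_k$, define
$$\lambda_k(u;\sigma)=-\frac1{12\sqrt s}\sum_{i\in I_k}\sigma_i(u_i-\mu_{k,i}).$$
The system has two outputs, and the objective is their sum:
$$y^{(1)}=b_k+(1-b_k^2)\lambda_k(u;\sigma),\qquad y^{(2)}=W_k(u),\qquad\Phi_k(u,y)=y^{(1)}+y^{(2)}. \tag{7}$$
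The first row of $\hat H_k$ is zero, and the second row is exact. The flag $V_k$ is spanned by the coordinates in $I_k$. The disturbance $d_k$ encodes $(\sigma,I_k,b_k,\mu_k)$.

**System 1: Affine and Exogenous**

Set $\mu_k=0$ and $W_k=0$.

**System 2: A Penalty That Follows the Controller's Knowledge**

For $|\lambda|\le1/4$, let $\varphi_\lambda$ be the density of $b_k+(1-b_k^2)\lambda$. Define a distribution on sign vectors by
$$\pi_k(\sigma')\ \propto\prod_{t<k\text{ in the current phase}}\varphi_{\lambda_t(u_t;\sigma')}\big(y_t^{(1)}\big), \tag{8}$$
and let $\mu_k$ be the mean of $\sigma'/\sqrt p$ under $\pi_k$. This uses past data only. For a radius $r>0$, set
$$\mathcal K_k=\mathrm{conv}\big(\{u_k^*\}\cup(\mu_k+r\mathbb B)\big),\qquad W_k(u)=\omega\big(\mathrm{dist}(u,\mathcal K_k)\big), \tag{9}$$
where $\omega(t)=t^2/2$ for $t\le3$ and $\omega(t)=3t-9/2$ for $t>3$.

The penalty vanishes at $u_k^*$. However, the controller is unlikely to find the part of $\mathcal K_k$ that points toward $u_k^*$. It therefore pays for probing far from $\mu_k$, and it learns nothing from the exact gradient of $W_k$.

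We call a problem *normalized* if it satisfies Assumptions 2.1 and 2.2 with
$$D=2,\quad\tau=1,\quad L=1,\quad M=4,\quad G=6,\quad M_\Phi=2,\quad\bar\epsilon=1.$$
Both systems are normalized. The lower bounds are expressed through
$$\beta=\Big(\frac{s^2(1+C)}{T}\Big)^{1/5}.$$

**Theorem 5.1.** *The following statements hold for all randomized controllers.*

*(a) Let $\beta\le1$ and $p\ge31\sqrt{T/(1+C)}$. There is a normalized problem with an affine system, an exogenous environment, and $C_T\le C$, on which*
$$\min\{\mathrm{Reg}^w_T,\mathrm{Reg}^u_T\}\ge\frac1{500}\,s^{1/2}(1+C)^{1/4}T^{3/4}.$$

*(b) Let $T\ge3$, $\beta\le1/\log T$, $\gamma\in[\beta,1]$, and $p\ge31\sqrt{\gamma T/(1+C)}$. There is a normalized problem with a reactive environment and $C_T\le C$, on which*
$$\mathrm{Reg}^u_T\le\gamma T\quad\Longrightarrow\quad\min\{\mathrm{Reg}^w_T,\mathrm{Reg}^u_T\}\ge\frac T{500}\Big(\frac{\beta^5}{\gamma}\Big)^{1/4}.$$

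*Proof.* See Appendix A.4. □

The case $s=1$, $C=0$ explains the exponents. Knowing the signs is worth about $p^{-1/2}$ per step. A probe of squared norm $\gamma$ places energy $\gamma/p$ on the flagged coordinate on average, so learning the signs takes about $p^2/\gamma$ steps. Equating this time with $T$ gives regret $(\gamma T)^{-1/4}$ per step. In System 2 probing also costs about $\gamma$ per step, and the two costs balance at $\gamma=T^{-1/5}$.

**Corollary 5.2.** *Let $T\ge3$, $T\ge s^2(1+C)\log^5T$, and $p\ge31\sqrt T$. Consider the worst case over normalized problems with reactive environments and $C_T\le C$, where $C$ is known. With absolute implied constants:*

1. *The minimax candidate regret is $\Theta(s^{1/2}(1+C)^{1/4}T^{3/4})$. The same holds for exogenous environments.*
2. *The minimax input regret is $\Theta(s^{2/5}(1+C)^{1/5}T^{4/5})$.*
3. *There is an absolute constant $c_0$ such that, for $c_0\beta T\le A\le T$, the least candidate regret of a controller that guarantees input regret at most $A$ is*
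$$\Theta\Big(T\big(s^2(1+C)/A\big)^{1/4}\Big).$$

*Proof.* See Appendix A.5. □

Thus the transfer from candidates to inputs in Corollary 4.4 of He et al. (2024) has no dimension-free counterpart in reactive environments. Indeed, suppose that a controller guarantees $\mathrm{Reg}^w_T\le a\,s^{1/2}(1+C)^{1/4}T^{3/4}$ for a constant $a\ge1$. Theorem 5.1(b) with $\gamma=(1000a)^{-4}$ then forces $\mathrm{Reg}^u_T>\gamma T$ on some problem, for fixed $s$ and $C$ and all large $T$.

*Remark 5.3.* The flags cannot be dropped. Take System 1 with $Q=J=1$ and $s=p\ge12\sqrt T$, so that the flag is uninformative. The model error still vanishes on the fixed hyperplane $\sigma^\perp$. Yet Lemma A.2 shows that both regrets are at least $T/72$. This is the classical linear bandit obstruction, and it applies to every controller that does not use flags.

## 6. Conclusion

When model errors are confined to a few flagged directions, gray-box control admits dimension-free regret. The exponent $3/4$ of He et al. (2024) is then optimal for the candidates. For the applied inputs in reactive environments, the optimal exponent is $4/5$, and one controller attains the whole tradeoff by varying its probing amplitude.

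For exogenous environments, our results place the exponent of the input regret between $3/4$ and $4/5$, and we leave its value open. We also do not treat flags that depend on the current input, or small errors outside the flagged subspace.

## A. Appendix

### A.1. Proof of Lemma 4.1

Drop the indices $j,k$, and let $\nu=\dim S\le N$. Let $\xi$ be uniform on the ball of radius $\sqrt\nu$ in $S$. The range of $\Pi$ lies in $S$ and has dimension at most $s$, so
$$\mathbb E\|\Pi\xi\|^2\le\mathbb E\|\Pi\zeta\|^2\le s.$$
For every $C^1$ function $\psi$, the divergence theorem in $S$ gives
$$\mathbb E[\Pi\nabla\psi(\xi)]=\mathbb E[\psi(\zeta)\Pi\zeta]. \tag{10}$$

**Mean.** Since $Pe(x)\in PV$, we have $\Pi e(x)=\Pi Pe(x)=Pe(x)$. Mode 1 therefore contributes $(I-\Pi)\nabla f(x)+(I-P)e(x)$ to the mean.

Define $F(\rho)=\Pi\,\mathbb E\nabla f(x+\rho\xi)$. By (10) with $\psi(z)=f(x+\rho_1z)$, mode 2 contributes $F(\rho_1)$.

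The vector $(I-\Pi)\zeta$ lies in $S$ and is orthogonal to $PV$, hence to $V$. By (1), we may replace $g$ by $\nabla f$ in mode 3. That mode contributes $-\int_{\rho_0}^{\rho_1}F_\perp(\rho)\,d\rho$, where
$$F_\perp(\rho)=\frac1\rho\,\mathbb E\big[\langle\nabla f(x+\rho\zeta),(I-\Pi)\zeta\rangle\,\Pi\zeta\big].$$

Suppose first that $f$ is $C^2$. Apply (10) to $\psi(z)=\langle\nabla f(x+\rho z),(I-\Pi)z\rangle$. Since $\Pi(I-\Pi)=0$, this gives
$$F_\perp(\rho)=\Pi\,\mathbb E[\nabla^2f(x+\rho\xi)(I-\Pi)\xi].$$
On the other hand, $F'(\rho)=\Pi\,\mathbb E[\nabla^2f(x+\rho\xi)\xi]$. Thus $\|F'(\rho)-F_\perp(\rho)\|\le L\,\mathbb E\|\Pi\xi\|\le L\sqrt s$, and
$$\Big\|F(\rho_1)-\int_{\rho_0}^{\rho_1}F_\perp(\rho)\,d\rho-F(\rho_0)\Big\|\le L\sqrt s\,\rho_1. \tag{11}$$
Mollification preserves $L$-smoothness and approximates $\nabla f$ uniformly. Hence (11) holds for every $L$-smooth $f$.

Finally, $\|F(\rho_0)-\Pi\nabla f(x)\|\le L\rho_0\sqrt N\le L\rho_1$. Modes 2 and 3 together therefore contribute $\Pi\nabla f(x)+c$, with $\|c\|\le2L\sqrt s\,\rho_1\le2L\delta/\sqrt B$.

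**Second moment.** Modes 1 and 2 contribute at most $3(M+\varepsilon)^2$ and $3G^2sN/\delta^2$, respectively.

For orthonormal $v,v'\in S$ we have $\mathbb E[\langle v,\zeta\rangle^2\langle v',\zeta\rangle^2]=\nu/(\nu+2)\le1$. Consequently,
$$\mathbb E\big[\langle\nabla f(x),(I-\Pi)\zeta\rangle^2\|\Pi\zeta\|^2\big]\le M^2s.$$
Replacing $\nabla f(x)$ by $\nabla f(x+\rho\zeta)$ changes the inner product by at most $L\rho N$. Mode 3 thus contributes at most
$$3\rho_1\int_{\rho_0}^{\rho_1}2s\Big(\frac{M^2}{\rho^2}+L^2N^2\Big)d\rho\le6sN(M^2+L^2\delta^2).$$
Since $\delta\le1$, the three contributions sum to at most $9K^2sN/\delta^2=18K^2s^2B/\delta^2$. □

### A.2. Proof of Lemma 4.2

Put $z_j=(I-P_j)z$. Because $S_{j+1}$ contains both $S_j$ and $V_{\kappa_j}$,
$$\|z_j\|^2-\|z_{j+1}\|^2=\|P_{j+1}z_j\|^2\ge\|P_{V_{\kappa_j}}z_j\|^2.$$
The index $\kappa_j$ is uniform given everything that happened up to the end of block $j$. Taking expectations and telescoping yields
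$$\mathbb E\sum_j\sum_{k\in\mathcal B_j}\|P_{V_k}z_j\|^2\le m\|z\|^2.$$
The sum has $mB$ terms, so the Cauchy–Schwarz inequality proves the claim. □

### A.3. Proof of Theorem 4.3

Condition on the sequence $\{u_k^*\}$. Complete the last epoch with zero objectives and a constant comparator. Fix an epoch, and let $C'$ be the path length within it. Let $\bar u_j$ be the comparator at the first step of block $j$. Replacing $u_k^*$ by $\bar u_j$ changes the regret of the epoch by at most $mMC'$.

By convexity and Lemma 4.1, for $k\in\mathcal B_j$,
$$\mathbb E[f_k(x_j)-f_k(\bar u_j)]\le\underbrace{\mathbb E\langle\hat\phi_k,x_j-\bar u_j\rangle}_{①}+\underbrace{\varepsilon\,\mathbb E\|P_{V_k}(I-P_j)(x_j-\bar u_j)\|}_{②}+\frac{2LD}{\sqrt B}.$$

For term ①, put $\Gamma_j=\sum_{k\in\mathcal B_j}\hat\phi_k$. Lemma 4.1 gives $\|\mathbb E_k\hat\phi_k\|\le K$. Splitting $\Gamma_j$ into conditional means and martingale differences,
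$$\mathbb E\|\Gamma_j\|^2\le2m^2K^2+36mK^2s^2B/\delta^2\le38K^2m^2.$$
Nonexpansiveness of the projection gives
$$\langle\Gamma_j,x_j-\bar u_j\rangle\le\frac{\|x_j-\bar u_j\|^2-\|x_{j+1}-\bar u_j\|^2}{2\eta}+\frac\eta2\|\Gamma_j\|^2.$$
Moreover, $\|x_{j+1}-\bar u_{j+1}\|^2-\|x_{j+1}-\bar u_j\|^2\le2D\|\bar u_{j+1}-\bar u_j\|$. The terms ① therefore sum to at most
$$\frac{D^2+2DC'}{2\eta}+19\eta BK^2m^2\le Km\sqrt B\,(7D+6C').$$

For term ②, put $\bar u_0=x_1$. Since $x_j-x_1\in S_j$,
$$(I-P_j)(\bar u_j-x_j)=\sum_{i=1}^j(I-P_j)(\bar u_i-\bar u_{i-1}).$$
These increments are deterministic, and their norms sum to at most $D+C'$. Applying Lemma 4.2 to each of them, the terms ② sum to at most $\varepsilon m\sqrt B\,(D+C')$.

The last term sums to $2LDm\sqrt B$. Altogether, the regret of the epoch is at most $8Km\sqrt B\,(D+C')$. There are at most $T/(mB)+1$ epochs, and $m\le2s^2B/\delta^2$. This proves the first bound in (5). The second follows from smoothness, since $\mathbb E_k[u_k-w_k]=0$ and $\|u_k-w_k\|\le\delta$.

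For (6), let $B_0=(\delta/s)\sqrt{T/(1+C)}$, so that the claimed order is $T/\sqrt{B_0}$. If $B_0\ge1$, then $B_0\le B\le2B_0$, and both terms of the first bound in (5) have at most this order. If $B_0<1$, use $\mathrm{Reg}^w_T\le MDT$. □

### A.4. Proof of Theorem 5.1

**Admissibility.** On $\mathcal U_1$ we have $\|u\|\le2$ and $\|u-\mu_k\|\le3$. Hence $|\lambda_k|\le1/4$, $|y^{(1)}|\le1$, and $0\le W_k\le9/2$.

In System 2, $W_k$ is the Moreau envelope of $3\,\mathrm{dist}(\cdot,\mathcal K_k)$, so it is convex, 1-smooth, and 3-Lipschitz. The first output is affine, with a gradient that lies in $V_k$ and has norm at most $1/12$. The point $u_k^*$ minimizes both outputs over $\mathcal U$. Thus both systems are normalized, and $C_T\le2(J-1)$.

**Lemma A.1.** *For $|\lambda|,|\lambda'|\le1/4$, we have $\mathrm{KL}(\varphi_\lambda\|\varphi_{\lambda'})\le8(\lambda-\lambda')^2$.*

*Proof.* The map $b\mapsto y=b+(1-b^2)\lambda$ is an increasing bijection of $[-1,1]$. Its derivative is $1-2\lambda b=\sqrt\Delta\ge1/2$, where
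$$\Delta=1-4\lambda y+4\lambda^2\ge(y-2\lambda)^2.$$
Hence $\varphi_\lambda(y)=1/(2\sqrt\Delta)$ and $|\partial_\lambda\log\varphi_\lambda(y)|=2|y-2\lambda|/\Delta\le4$.

It follows that $\chi=\log(\varphi_{\lambda'}/\varphi_\lambda)$ satisfies $|\chi|\le4|\lambda-\lambda'|$. Hoeffding's lemma under $\varphi_\lambda$ gives $1=\mathbb Ee^\chi\le\exp(\mathbb E\chi+8(\lambda-\lambda')^2)$. Since $-\mathbb E\chi$ is the divergence, the claim follows. □

**The reference experiment.** For System 2, replace $\mathcal K_k$ by the ball $\mu_k+r\mathbb B$, and keep the rule (8). For System 1, change nothing. Write $\mathbb P^0$ and $\mathbb E^0$ for this experiment.

Let $\mathcal F_k$ be generated by the controller's random seed and by $(I_t,y_t^{(1)})_{t<k}$. In the reference experiment, the second output and its gradient are functions of $u_k$ and $\mu_k$. By induction, $w_k$, $u_k$, $\mu_k$, and $z_k\triangleq u_k-\mu_k$ are $\mathcal F_k$-measurable.

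By Bayes' rule, (8) is then the conditional law of the current sign vector given $\mathcal F_k$. Each factor in (8) involves a single group, so the groups are conditionally independent.

Define the regret due to the first output,
$$X^w=\sum_k(1-b_k^2)\big(\lambda_k(w_k;\sigma)-\lambda_k(u_k^*;\sigma)\big),$$
and define $X^u$ likewise with $u_k$ in place of $w_k$. The pair $(I_k,b_k)$ is independent of $(\mathcal F_k,\sigma)$, and $\mathbb E[1-b_k^2]=2/3$. Therefore
$$\mathbb E^0X^w=\frac1{18\sqrt Q}\sum_k\big(1-\mathbb E^0\langle u_k^*,w_k\rangle\big), \tag{12}$$
and the analogous identity holds for $X^u$.

**Lemma A.2.** *If $Z\triangleq\sum_k\mathbb E^0\|z_k\|^2\le Jp^2/36$, then $\mathbb E^0X^w$ and $\mathbb E^0X^u$ are both at least $T/(72\sqrt Q)$.*

*Proof.* Fix a phase $\ell$, and let $Z_\ell$ be its contribution to $Z$. Let $\mathbb P_\sigma$ be the law of the seed and of the pairs $(I_t,y_t^{(1)})$ up to the end of this phase, given its sign vector $\sigma$. Let $\sigma^i$ be $\sigma$ with coordinate $i$ reversed.

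Given the past, this reversal changes $\lambda_t(u_t;\sigma)$ by $|z_{t,i}|/(6\sqrt s)$ if $i\in I_t$, which has probability $1/Q$. Otherwise it has no effect. The chain rule and Lemma A.1 give
$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})\le\frac2{9p}\sum_{t\text{ in phase }\ell}\mathbb E_{\mathbb P_\sigma}[z_{t,i}^2].$$

Let $k$ belong to the phase, and put $m_{k,i}=\mathbb E^0[\sigma_i\mid\mathcal F_k]$. Then $\mathbb E^0|m_{k,i}|$ is the total variation distance between the laws of the history given $\sigma_i=1$ and given $\sigma_i=-1$. By convexity, it is at most the average of $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i})$ over $\sigma$. Using $m_{k,i}^2\le|m_{k,i}|$ and the inequalities of Pinsker and Jensen,
$$\mathbb E^0\big\|\mathbb E^0[u_k^*\mid\mathcal F_k]\big\|^2\le\frac1p\sum_i\mathbb E^0|m_{k,i}|\le\Big(\frac1{2p}\cdot\frac{2Z_\ell}{9p}\Big)^{1/2}=\frac{\sqrt{Z_\ell}}{3p}.$$

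Both $w_k$ and $u_k$ are $\mathcal F_k$-measurable and have norm at most 2. Their expected inner products with $u_k^*$ are therefore at most $2(\sqrt{Z_\ell}/(3p))^{1/2}$. By concavity and $Z/J\le p^2/36$, the average of this quantity over the phases is at most $2/\sqrt{18}<1/2$. The phases cover at least $T/2$ steps, so (12) proves the lemma. □

**Lemma A.3.** *Run System 2 and its reference experiment with the same seed, signs, groups, and variables $b_k$. With probability at least $1-Te^{-Qr^2/2}$, all candidates, inputs, centers, and observations coincide.*

*Proof.* Suppose that
$$\langle u_k^*-\mu_k,z_k\rangle\le r\|z_k\|. \tag{13}$$
We claim that $u_k$ has the same projection onto $\mathcal K_k$ as onto $\mu_k+r\mathbb B$. This is clear if $\|z_k\|\le r$. Otherwise, the half-space $\{v:\langle v-\mu_k,z_k\rangle\le r\|z_k\|\}$ contains both the ball and $u_k^*$, hence $\mathcal K_k$. Its nearest point to $u_k$ is $\mu_k+rz_k/\|z_k\|$, which belongs to the ball. This proves the claim.

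The value and the gradient of the penalty at $u_k$ are determined by $u_k$ and its projection. By induction, the two experiments coincide whenever (13) holds at all times in the reference experiment.

In that experiment, condition on $\mathcal F_k$. If $z_k=0$, then (13) holds. Otherwise put $v=z_k/\|z_k\|$. The variable $\langle u_k^*,v\rangle$ has conditional mean $\langle\mu_k,v\rangle$ and is a sum of independent contributions from the groups. The contribution of group $I$ has absolute value at most $\|v_I\|/\sqrt Q$. Hoeffding's inequality yields
$$\mathbb P^0\big(\langle u_k^*-\mu_k,v\rangle>r\mid\mathcal F_k\big)\le e^{-Qr^2/2}.$$
A union bound over $k$ completes the proof. □

**Parameters.** Take $\gamma=1$ in part (a). In both parts, set
$$\theta=(\beta^5/\gamma)^{1/4},\qquad Q=\lceil30/\theta^2\rceil,\qquad J=1+\lfloor C/2\rfloor,\qquad r=\sqrt\gamma.$$
Then $T^{-1/4}\le\theta\le\beta\le\gamma\le1$. Also $(1+C)/3\le J\le T$ and $C_T\le C$. Since $30/\theta^2\le Q\le31/\theta^2$,
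$$30\sqrt{\frac{\gamma T}{1+C}}\le sQ\le31\sqrt{\frac{\gamma T}{1+C}}.$$
If $p>sQ$, append coordinates that the system ignores and that $\mathcal U$ fixes at zero. We may therefore assume $p=sQ$, and then $Jp^2/36\ge8\gamma T$. Lemma A.2 gives
$$Z\le8\gamma T\quad\Longrightarrow\quad\min\{\mathbb E^0X^w,\mathbb E^0X^u\}\ge\frac{\theta T}{72\sqrt{31}}\ge\frac{\theta T}{401}. \tag{14}$$

**Part (a).** In System 1 we have $\|z_k\|\le2$, so $Z\le4T$. The two regrets equal $\mathbb E^0X^w$ and $\mathbb E^0X^u$. Since $\theta T=s^{1/2}(1+C)^{1/4}T^{3/4}$, the claim follows from (14).

**Part (b).** Let $Y=\sum_ky_k^{(2)}$. Since $W_k\ge0=W_k(u_k^*)$, System 2 satisfies
$$\mathrm{Reg}^w_T\ge\mathbb EX^w,\qquad\mathrm{Reg}^u_T=\mathbb E[X^u+Y]\ge\mathbb EX^u. \tag{15}$$

We have $Qr^2\ge30\gamma/\theta^2\ge30/\beta\ge30\log T$. Thus the coupling of Lemma A.3 fails with probability at most $T^{-14}$. In both experiments, $|X^w|,|X^u|\le T/4$ and $0\le Y\le9T/2$. The expectations of $X^w$, $X^u$, and $X^u+Y$ therefore differ between the experiments by at most
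$$5T^{-13}\le10^{-5}\,\theta T, \tag{16}$$
where we used $T\ge3$ and $\theta\ge T^{-1/4}$.

In the reference experiment,
$$y_k^{(2)}=\tfrac12(\|z_k\|-r)_+^2\ge\tfrac14\|z_k\|^2-\tfrac12\gamma.$$
Moreover, (12) and $\|u_k\|\le2$ give $\mathbb E^0X^u\ge-T/(18\sqrt Q)\ge-\gamma T/18$. If $\mathrm{Reg}^u_T\le\gamma T$, then (15) and (16) imply
$$\frac Z4\le\gamma T\Big(1+\frac12+\frac1{18}+10^{-5}\Big)\le2\gamma T.$$
Hence (14) applies. By (15) and (16), both regrets are at least $(1/401-10^{-5})\theta T\ge\theta T/500$. □

### A.5. Proof of Corollary 5.2

The hypotheses give $\beta\le1/\log T<1$. For $\gamma\in[\beta,1]$, apply Theorem 4.3 with $\delta^2=\gamma$. Since $(\beta^5/\gamma)^{1/4}\le\gamma$, there is an absolute constant $c_0\ge1$ such that
$$\mathrm{Reg}^w_T\le c_0T(\beta^5/\gamma)^{1/4},\qquad\mathrm{Reg}^u_T\le c_0\gamma T.$$
The choices $\gamma=1$, $\gamma=\beta$, and $\gamma=A/(c_0T)$ give the three upper bounds.

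Theorem 5.1(a) gives the first lower bound. Theorem 5.1(b) with $\gamma=\beta$ shows that either $\mathrm{Reg}^u_T>\beta T$ or $\mathrm{Reg}^u_T\ge\beta T/500$, which gives the second. Theorem 5.1(b) with $\gamma=A/T$ gives the third. □
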